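# MINIMAX ESTIMATION OF OPTIMAL BLOCK REPLACEMENT POLICIES AND THE COST OF LEARNING THEM

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A sequential estimator of the optimal block replacement interval is constructed, assuming a bounded lifetime density and a unique, nondegenerate optimum inside a known bounded range. It is asymptotically normal, and its variance involves the lifetime density where that of Crowell and Sen involves the larger renewal density. If the renewal density has Hölder smoothness $\beta>1$ near the optimum, the excess cost of $n$ cycles can be held to the minimax order $n^{1/(2\beta+1)}$. If it is analytic in a disc of known radius, the procedure attains the local minimax excess cost, which is asymptotic to an explicit multiple of $\log^3 n$. A version that does not know the smoothness loses a constant factor in the analytic case and an unavoidable logarithmic factor in the Hölder case.

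## 0. NOTATION

Convolution is written $*$, and $1[\ ]$ is an indicator. The symbol $\|\cdot\|_p$ serves for the $L^p$ norm of a function or of a random variable. For $\beta>1$ and $l=\lceil\beta\rceil-1$, the Hölder norm $\|g\|_{(\beta)}$ is the sum of $\|g\|_\infty,\dots,\|g^{(l)}\|_\infty$ and the Hölder constant of order $\beta-l$ of $g^{(l)}$. Unsubscripted $C$ and $c$ are positive constants that may change from line to line. $J_0$ and $J_1$ are Bessel functions, and $\xrightarrow{D}$ means convergence in distribution.

## 1. INTRODUCTION

Parts have independent lifetimes with distribution $F$, density $f$, renewal function $H$ and renewal density $h=f+f*h$. A block replacement cycle of length $t$ starts with a new part. Each failure in the cycle is remedied at cost $C_1$, and the cycle ends with a planned replacement at cost $C_2$. Repeating such cycles costs
$$B(t)=\frac{C_1H(t)+C_2}{t}$$
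per unit time. Let $\phi$ minimize $B$ over a known range $[a,b]$, where $0\le a<b<\infty$.

When $F$ is unknown, a *procedure* chooses cycle lengths $T_1,T_2,\ldots\in[a,b]$ from the failures seen so far, possibly with randomization. It can be judged by its estimate of $\phi$ after $n$ cycles. It can also be judged by its *regret*
$$R_n=\sum_{i=1}^nE\,\ell(T_i),\qquad \ell(t)=C_1H(t)+C_2-tB(\phi),$$
which is its expected cost in excess of the optimal rate over the same operating time. The two aims conflict, because a cycle reveals nothing beyond its own end.

Sequential schemes for age replacement go back to Bather (1977) and Frees and Ruppert (1985). For block replacement the closest work is that of Crowell and Sen. They assume an increasing failure rate, a unimodal $B$, and a known number $r$ of derivatives of $h$. Their stochastic approximation estimator is asymptotically normal at rate $n^{r/(2r+1)}$, with variance proportional to $h(\phi)$, provided a gain constant exceeds a threshold that depends on $F$. They consider neither regret nor lower bounds. Ganesaraman and Kulkarni (2026) study regret for block replacement as a bandit problem, with the interval chosen from a finite set. Here the interval is a continuous variable.

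This report drops the conditions on the failure rate, the shape of $B$ and the gain. We require only that $f$ be bounded and that $\phi$ be a unique interior minimizer, near which $h'$ is continuous and positive. Different choices of kernel in one algorithm then give the following results.

1. If $h$ has $r$ continuous derivatives near $\phi$, the estimator is asymptotically normal at rate $n^{r/(2r+1)}$. For any kernel and tuning of the Crowell–Sen procedure, with their change of scale linear near the optimum, we can match their asymptotic mean with less than $f(\phi)/h(\phi)\le1$ times their variance.
2. If $h$ has Hölder smoothness $\beta>1$ near $\phi$, the mean squared error is $O(n^{-2\beta/(2\beta+1)})$ and, simultaneously, $R_n=O(n^{1/(2\beta+1)})$. Both orders are minimax.
3. If $h$ is bounded and analytic in a disc of known radius $\rho\le\phi$ about $\phi$, the estimator is asymptotically normal at rate $\sqrt n/\log n$, and
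$$R_n\le\Big[\frac{C_1f(\phi)}{6\pi^2\rho\,h'(\phi)}+o(1)\Big]\log^3n .$$
Near distributions with a continuous positive density (see A7), this constant is locally minimax among all procedures. The limiting variance is locally minimax among procedures with regret $n^{o(1)}$.
4. One procedure, depending only on $a$, $b$ and $C_2/C_1$, attains the orders in 3 for every $\rho$. It attains those in 2 for every $\beta$, up to a factor $(\log n)^{2\beta/(2\beta+1)}$ that no such procedure can avoid.

Several tools are borrowed. Occasional long cycles appear in Bather (1977). Estimated slopes in stochastic approximation are due to Venter (1967) and Lai and Robbins (1979). Frees (1994) showed that densities of sums can be estimated at the parametric rate, which motivates our variance reduction. The adaptive choice of kernel follows Lepskii (1990), and the matching lower bound follows the idea of that paper and of Brown and Low (1996). Exact constants for analytic densities at interior points, from independent samples, were found by Golubev and Levit (1996) and Belitser (1998). The loss of a logarithm near the ends of a fixed observation interval appears in Ibragimov (2001). Goldenshluger and Zeevi (2009) bound regret by the van Trees inequality. In our problem the end of the observation interval is chosen by the procedure, and one prior must be unfavorable at all time scales at once.

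Section 2 gives the algorithm and a general limit theorem, Section 3 supplies the kernels, and Section 4 contains the lower bounds. All results are asymptotic, and the auxiliary sequences are chosen for ease of proof. The case $b=\infty$, for which Crowell and Sen prove consistency, is not treated.

## 2. THE ALGORITHM

Put $D(t)=th(t)-H(t)-C_2/C_1$, so that $B'(t)=C_1D(t)/t^2$. Let
$$L_k=1+\lceil\log(k+1)\rceil,\qquad e_k=\lceil\log^2(k+1)\rceil,\qquad \eta_k=e_k^{-1/20}.$$
Fix $\theta_1\in[a,b]$ and a nonincreasing sequence $d_k\in[0,b]$. Stage $k$ consists of $L_k$ *ordinary* cycles of length $\min(\theta_k+d_k,b)$, followed by one *test* cycle of length $b$ if $e_k>e_{k-1}$. The first $k$ stages contain $e_k$ test cycles and $n_k\sim k\log k$ cycles in all.

The test cycles locate the global minimum roughly. Let $\tilde H_k(t)$ be the average number of failures up to time $\min(t,b)$ in the first $e_k$ of them. Let $\tilde\phi_k$ be the smallest minimizer of $[C_1\tilde H_k(t)+C_2]/t$ over the points $a+(b-a)i/e_k$, $1\le i\le e_k$. Set
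$$\tilde\Gamma_k=\max\Big\{\eta_k,\ \tilde\phi_k\,\frac{\tilde H_k(\tilde\phi_k+\eta_k)-2\tilde H_k(\tilde\phi_k)+\tilde H_k(\tilde\phi_k-\eta_k)}{\eta_k^2}\Big\}.$$

The ordinary cycles estimate $D$. In stage $j$, let $S_{i1}<S_{i2}<\cdots$ be the failure times of the $i$-th ordinary cycle, and let $\bar N_j(t)$ be the average number of failures up to $t$. For the analysis, each renewal process is regarded as continuing unobserved after its cycle ends. For a bounded kernel $K$ write $K^*(s)=K(\theta_j-s)1[s\le b]$, and define
$$(2.1)\qquad W_j(K)=\frac1{L_j}\sum_iK^*(S_{i1})+\frac1{L_j(L_j-1)}\sum_{i\ne i'}\sum_{l\ge1}K^*(S_{i1}+S_{i'l}),$$
$$Y_j(K)=\theta_jW_j(K)-\bar N_j(\theta_j)-C_2/C_1 .$$
The two terms of (2.1) correspond to those of $h=f+f*h$. Both are observable if $K$ vanishes to the left of $-d_j$.

After stage $k$, choose a kernel $K_k$ supported in $[-d_k,b]$. From now on $\sum_j$ runs over $\sqrt k\le j\le k$, and $w_j=L_j/\sum_iL_i$ with $i$ in the same range. Note that $\sum_jL_j\sim n_k$ and $w_j\le C/k$. Put
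$$(2.2)\qquad \theta^*_{k+1}=\sum_jw_j\big[\theta_j-Y_j(K_k)/\tilde\Gamma_k\big].$$
Let $\theta_{k+1}$ be the point of $I_k=[\tilde\phi_k-\eta_k,\tilde\phi_k+\eta_k]\cap[a,b]$ nearest to $\theta_{k+1}^*$. The estimate after $n$ cycles is $\phi_n=\theta_{k+1}$ for $n_k\le n<n_{k+1}$.

The assumptions are as follows.

**A1:** $F(0)=0$, and $F$ has a density $f$ that is bounded on $[0,b]$.

**A2:** $B$ has a unique minimizer $\phi$ over $[a,b]$, and $a<\phi<b$.

**A3:** $h$ is continuously differentiable near $\phi$, and $h'(\phi)>0$.

**A4:** The $K_k$ are nonrandom. The sequence $\kappa_k=\|K_k\|_2$ tends to infinity and is regularly varying with index in $[0,1/4)$. Also $\|K_k\|_\infty=O(\kappa_k^2)$, and $\int_{|u|>x}K_k^2=o(\kappa_k^2)$ for every $x>0$.

Under A1–A3 we have $D(\phi)=0$, $\Gamma:=D'(\phi)=\phi h'(\phi)$, and
$$(2.3)\qquad \ell(t)=C_1\int_\phi^t[h(s)-h(\phi)]\,ds\sim\tfrac12C_1h'(\phi)(t-\phi)^2\quad\text{as }t\to\phi .$$
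If $f\le M$ on $[0,b]$, then $f^{*l}(t)\le M^lt^{l-1}/(l-1)!$ there. Hence $h\le Me^{Mb}$, and every exponential moment of the number of failures in $[0,b]$ is bounded in terms of $Mb$.

A class of distributions satisfying A1–A3 is called *regular* if there are $M,\delta>0$ and a finite increasing function $\omega$ with $\omega(0+)=0$ such that, for all its members,

- $f\le M$ on $[0,b]$, $h'(\phi)\le M$, and $[\phi-\delta,\phi+\delta]\subset[a,b]$;
- $\ell(t)\ge(t-\phi)^2/M$ on $[a,b]$;
- $|h'(t)-h'(\phi)|+|f(t)-f(\phi)|\le\omega(|t-\phi|)$ for $|t-\phi|\le\delta$.

A single $F$ satisfying A1–A3 forms a regular class, by (2.3) and the continuity of $f*h$. Over a regular class, $\Gamma$ is bounded away from zero and infinity. The bounds in the proofs below are uniform over such a class.

Write $U_k=\theta_k-\phi$, and denote the bias of a kernel by
$$\Delta(K,t)=\int_0^bK(t-s)h(s)\,ds-h(t).$$

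**Theorem 2.1:** Assume A1–A3.

(a) For any choice of kernels, $\phi_n\to\phi$ a.s.

Now assume A4 as well, and let $v_k=\kappa_k/\sqrt{n_k}$.

(b) If $\Delta(K_k,t)=O(v_k)$ uniformly for $|t-\phi|\le2\eta_k$, then $EU_{k+1}^2=O(v_k^2)$.

(c) If $\Delta(K_k,t)=\mu v_k+o(v_k)$ uniformly for such $t$, then
$$\frac{U_{k+1}}{v_k}\xrightarrow{D}N\Big(-\frac{\mu}{h'(\phi)},\frac{f(\phi)}{h'(\phi)^2}\Big),\qquad \frac{EU_{k+1}^2}{v_k^2}\le\frac{\mu^2+f(\phi)}{h'(\phi)^2}+o(1).$$

The moment bounds are uniform over any regular class on which their hypotheses hold uniformly, with $\mu$ bounded.

The proof rests on three lemmas. Let $\mathcal F_k$ be generated by the renewal processes of the first $k$ stages. Define the events
$$G_k=\Big\{\sup_{[0,b]}|\tilde H_k-H|\le\eta_k^4\Big\},\qquad \Omega_k=\bigcap_{\sqrt k-1\le j\le k}G_j .$$

**Lemma 2.1:** Assume A1–A3. Then $P(\Omega_k^c)=O(k^{-p})$ for every $p$. For large $k$, on $\Omega_k$,
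$$|\tilde\phi_k-\phi|\le C\eta_k^2,\qquad\tilde\Gamma_k=\Gamma+o(1),\qquad |U_j|\le2\eta_k\quad(\sqrt k\le j\le k+1).$$

**Proof:** Apply Bernstein's inequality for variables with an exponential moment at the points $ib/e_k$, $0\le i\le e_k$. Since $\tilde H_k$ is monotone and $H$ is Lipschitz, this gives $P(G_k^c)\le Ce_k\exp(-ce_k^{3/5})$. The first claim follows because $e_k^{3/5}\ge(\log k)^{6/5}$.

On $G_k$, comparing $\tilde\phi_k$ with the grid point nearest to $\phi$ gives
$$C_1\tilde H_k(\tilde\phi_k)+C_2\le\tilde\phi_k[B(\phi)+C\eta_k^4].$$
Thus $\ell(\tilde\phi_k)\le C\eta_k^4$, and so $|\tilde\phi_k-\phi|\le C\eta_k^2$. The difference quotient in $\tilde\Gamma_k$ is within $4\eta_k^2$ of an average of $h'$ over $[\tilde\phi_k-\eta_k,\tilde\phi_k+\eta_k]$, so $\tilde\Gamma_k=\Gamma+o(1)$. Finally, $|U_j|\le\eta_{j-1}+C\eta_{j-1}^2$ on $G_{j-1}$, and $\eta_{j-1}\le(4^{1/20}+o(1))\eta_k$ for $j\ge\sqrt k$. ∎

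**Lemma 2.2:** Assume A1, and let $K$ be nonrandom. Then
$$E[Y_j(K)\mid\mathcal F_{j-1}]=D(\theta_j)+\theta_j\Delta(K,\theta_j),\qquad |Y_j(K)|\le C(1+\|K\|_\infty)(1+\bar N_j(b)),$$
and
$$\Big|\big\{L_j\mathrm{Var}[Y_j(K)\mid\mathcal F_{j-1}]\big\}^{1/2}-\theta_j\Big\{\int_0^bK(\theta_j-s)^2f(s)\,ds\Big\}^{1/2}\Big|\le C\Big(1+\|K\|_1+\frac{\|K\|_2}{\sqrt{L_j}}\Big).$$

**Proof:** Condition on $\mathcal F_{j-1}$. The two terms of (2.1) have means $\int K^*f$ and $\int K^*(f*h)$, which gives the expectation. The pathwise bound is immediate.

The variance of the first term of (2.1) is $L_j^{-1}[\int K^{*2}f-(\int K^*f)^2]$, and $|\int K^*f|\le C\|K\|_1$. The second term is a U-statistic with summand $u=\sum_lK^*(S_{i1}+S_{i'l})$. Let $N$ be the number of failures of cycle $i'$ in $[0,b]$. Since $f$ and $h$ are bounded,
$$|E[u\mid\text{cycle }i]|\le C\|K\|_1,\qquad |E[u\mid\text{cycle }i']|\le CN\|K\|_1,\qquad E[u^2\mid\text{cycle }i']\le CN^2\|K\|_2^2 .$$
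By Hoeffding's decomposition, the second term has variance at most $C(\|K\|_1^2/L_j+\|K\|_2^2/L_j^2)$. Also $\mathrm{Var}\,\bar N_j(\theta_j)\le C/L_j$. Now use the triangle inequality for standard deviations. ∎

The next lemma allows kernels that depend on the data. Let $Z_k(K)=\sum_jw_j[Y_j(K)-D(\theta_j)]$ and $Z_k=Z_k(K_k)$.

**Lemma 2.3:** Assume A1–A3.

(a) Suppose $\|Z_k1[\Omega_k]\|_2=O(v_k)$ for some positive sequence $v_k$ that is regularly varying with index in $[-1/2,0)$. Then
$$\|U_{k+1}\|_2\le\Gamma^{-1}\|Z_k1[\Omega_k]\|_2+o(v_k),\qquad U_{k+1}=-Z_k/\Gamma+o_P(v_k).$$

(b) If all $d_k=0$, then for some sequence $\epsilon_i\to0$,
$$R_{n_k}\le O(\log^2k)+\sum_{i=1}^k\big[\tfrac12C_1h'(\phi)+\epsilon_i\big]L_i\,EU_i^2 .$$

**Proof:** By (2.2),
$$\theta_{k+1}^*-\phi=\sum_jw_j[U_j-D(\theta_j)/\tilde\Gamma_k]-Z_k/\tilde\Gamma_k .$$
Since $D'(t)=th'(t)$ near $\phi$, Lemma 2.1 provides constants $\omega_k\to0$ such that, on $\Omega_k$,
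$$(2.4)\qquad|\theta^*_{k+1}-\phi+Z_k/\Gamma|\le\omega_k\Big(\sum_jw_j|U_j|+|Z_k|\Big).$$
On $\Omega_k$ we have $\phi\in I_k$, so projection on $I_k$ does not increase the error. Therefore
$$(2.5)\qquad\|U_{k+1}\|_2\le(\Gamma^{-1}+\omega_k)\|Z_k1[\Omega_k]\|_2+\omega_k\sum_jw_j\|U_j\|_2+bP(\Omega_k^c)^{1/2}.$$
Karamata's theorem gives $\sum_jw_jv_j\le Cv_k$. Hence $u_k=\max_{i\le k}\|U_i\|_2/v_i$ satisfies $u_{k+1}\le\max(u_k,\,C+u_k/2)$ for large $k$, and is bounded. Substituting in (2.5) proves the first claim.

The right side of (2.4) is now $o_P(v_k)$, so $\theta^*_{k+1}-\phi=O_P(v_k)=o_P(\eta_k)$. Thus $\theta_{k+1}=\theta^*_{k+1}$ with probability tending to one, which completes (a).

For (b), the test cycles contribute $e_k\ell(b)$. For the ordinary cycles of stage $i$, use (2.3) on $\Omega_{i-1}$. The remainder is bounded, because $\ell$ is bounded and $\sum_iL_iP(\Omega_{i-1}^c)<\infty$. ∎

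**Proof of Theorem 2.1:** Part (a) follows from Lemma 2.1 and the Borel–Cantelli lemma.

Let $\chi_j=1[|U_j|\le2\eta_k]$, which is $\mathcal F_{j-1}$-measurable. On $\Omega_k$, for nonrandom $K$,
$$(2.6)\qquad Z_k(K)=\sum_jw_j\theta_j\Delta(K,\theta_j)+V_k(K),$$
where $V_k(K)=\sum_j\xi_j$ is the sum of the martingale differences
$$\xi_j=w_j\chi_j\{Y_j(K)-E[Y_j(K)\mid\mathcal F_{j-1}]\}.$$

Take $K=K_k$. By A4 and the Cauchy–Schwarz inequality, $\|K_k\|_1\le\sqrt{2x}\,\kappa_k+o(\kappa_k)$ for every $x>0$, so $\|K_k\|_1=o(\kappa_k)$. Also $\int_0^bK_k(t-s)^2f(s)\,ds=\kappa_k^2[f(\phi)+o(1)]$ for $|t-\phi|\le2\eta_k$. Since $\sum_jw_j^2/L_j\sim1/n_k$, Lemma 2.2 gives
$$\sum_jE[\xi_j^2\mid\mathcal F_{j-1}]\le v_k^2[\phi^2f(\phi)+o(1)],$$
with equality on $\Omega_k$. As $EV_k(K_k)=0$, the moment bounds follow from (2.6) and Lemma 2.3(a).

The pathwise bound in Lemma 2.2 gives
$$\sum_jE(\xi_j/v_k)^6\le Ck(\kappa_k\sqrt{n_k}/k)^6=O(k^{-1/2}).$$
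The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) states that the row sums of a martingale difference array are asymptotically $N(0,s^2)$ if the summed conditional variances converge in probability to $s^2$ and the conditional Lindeberg condition holds. Hence $V_k(K_k)/v_k\xrightarrow{D}N(0,\phi^2f(\phi))$. Lemma 2.3(a) and (2.6) finish the proof. ∎

## 3. CHOOSING THE KERNEL

Two smoothness assumptions will be used. When either is imposed on a class, its constants are common to the class.

**A5($\beta$):** On $[\phi-\delta,\phi+\delta]$, $\|h\|_{(\beta)}\le M$. Here $\beta>1$.

**A6($\rho$):** $0<\rho\le\phi$, and some function analytic and bounded by $M$ in the disc $|z-\phi|<\rho$ agrees with $h$ on the part of $[0,b]$ in that disc.

Gamma and Weibull laws with shape at least one satisfy A6($\rho$) for every $\rho\le\phi$. Their densities are analytic in the right half-plane and bounded on its bounded subsets. Convolving along rays, the factorial bound after (2.3) shows that the same is true of $h$.

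The definitions below are meant for large $k$. Where they make no sense, take $K_k=0$.

We begin with the kernels of Crowell and Sen. Let $K$ be bounded and vanish outside $(-1,1)$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<r$. Put $\gamma_1=\int u^rK(u)\,du/r!$ and $\gamma_2=\int K^2$. Take $K_k(u)=c_k^{-1}K(-u/c_k)$ and $d_k=\min(c_k,b)$. If $K$ vanishes on $(0,1)$, call it *one-sided* and take $d_k=0$ instead.

**Theorem 3.1:** (a) Assume A1–A3, and let $h$ have $r\ge1$ continuous derivatives near $\phi$. If $c_k=c_0n_k^{-1/(2r+1)}$ with $c_0>0$, then
$$n^{r/(2r+1)}(\phi_n-\phi)\xrightarrow{D}N\Big(-\frac{c_0^r\gamma_1h^{(r)}(\phi)}{h'(\phi)},\ \frac{\gamma_2f(\phi)}{c_0h'(\phi)^2}\Big).$$
If $K$ is one-sided, then also $R_n=O(n^{1/(2r+1)})$.

(b) Let $K$ be one-sided with $r=\lceil\beta\rceil$, and let $c_k=n_k^{-1/(2\beta+1)}$. Uniformly over a regular class satisfying A5($\beta$),
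$$E(\phi_n-\phi)^2=O(n^{-2\beta/(2\beta+1)}),\qquad R_n=O(n^{1/(2\beta+1)}).$$

**Proof:** A4 holds with $\kappa_k^2=\gamma_2/c_k$. For $|t-\phi|\le2\eta_k$, Taylor's theorem gives $\Delta(K_k,t)=c_k^r[\gamma_1h^{(r)}(\phi)+o(1)]$ in case (a) and $O(c_k^\beta)$ in case (b). Apply Theorem 2.1 and Lemma 2.3(b), noting that $n_{k+1}\sim n_k$. ∎

To compare (a) with Corollary 3.1 of Crowell and Sen, suppose their change of scale is linear near the optimum, and express their result on the original time scale. Let $\alpha=r/(2r+1)$. Let $c_*$ be their bandwidth constant and $\Gamma_*>\alpha$ their gain parameter, and put $x=1-\alpha/\Gamma_*$. Their limiting mean and variance are
$$-\frac1x\,\frac{c_*^r\gamma_1h^{(r)}(\phi)}{h'(\phi)}\qquad\text{and}\qquad\frac{\alpha}{2x(1-x)}\,\frac{\gamma_2h(\phi)}{c_*h'(\phi)^2}.$$
The choice $c_0=c_*x^{-1/r}$ reproduces the mean. The ratio of our variance to theirs is then
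$$\frac{f(\phi)}{h(\phi)}\,\frac{2x^{1+1/r}(1-x)}{\alpha}\le\frac{f(\phi)}{h(\phi)}\cdot2\Big(\frac{r+1}{2r+1}\Big)^{1+1/r}<\frac{f(\phi)}{h(\phi)}.$$
The last step uses $(1+y)^{1/y}>2$ with $y=r/(r+1)$.

The gain can be arbitrarily large. For $f(t)=te^{-t}$ one has $f(\phi)/h(\phi)=\phi/\sinh\phi$, where $(1+2\phi)e^{-2\phi}=1-4C_2/C_1$. The ratio tends to zero as $C_2/C_1\uparrow1/4$.

As for cost, a kernel whose support reaches $1$ makes their $n$-th cycle overshoot $\phi$ by an amount of order $n^{-1/(2r+1)}$ when $r\ge2$. By (2.3), the regret is then at least of order $n^{(2r-1)/(2r+1)}$.

For the analytic case, set $\sigma=(2/\pi)\log n_k$ and $\rho_k=\rho-2\eta_k$. Define a one-sided and a two-sided kernel by the substitutions
$$(3.1)\qquad K_k(u)\,du=\sigma J_1(\sigma s)e^{-s^2}ds,\qquad u=\rho_k\tanh^2s,\quad s>0,\qquad d_k=0;$$
$$(3.2)\qquad K_k(u)\,du=\frac{\sin\sigma s}{\pi s}e^{-s^2}ds,\qquad u=\rho_k\tanh s,\quad s\in\mathbb R,\qquad d_k=\rho .$$
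Each is zero outside the range of $u$. Let
$$\tau^2(F)=\frac{f(\phi)}{\pi^2\rho\,h'(\phi)^2},\qquad\Lambda(F)=\frac{C_1f(\phi)}{6\pi^2\rho\,h'(\phi)}.$$

**Theorem 3.2:** Assume A1–A3 and A6($\rho$).

(a) With the kernel (3.1), $(\sqrt n/\log n)(\phi_n-\phi)\xrightarrow{D}N(0,\tau^2)$. Uniformly over a regular class satisfying A6($\rho$),
$$E(\phi_n-\phi)^2\le[\tau^2+o(1)]\frac{\log^2n}{n},\qquad R_n\le[\Lambda+o(1)]\log^3n .$$

(b) With the kernel (3.2), if $\phi+\rho\le b$, then $\sqrt{n/\log n}\,(\phi_n-\phi)\xrightarrow{D}N(0,2\tau^2)$.

The faster rate in (b) comes with linear regret. Theorem 4.2 will show that it cannot hold uniformly in mean square when the regret is $n^{o(1)}$.

We quote the following facts from Watson (1944): $J_0'=-J_1$; $|2J_1(z)/z|\le e^{|\mathrm{Im}\,z|}$; $\int_0^\infty J_1(x)^2x^{-1}dx=1/2$; and
$$(3.3)\qquad J_0(x)=\frac2\pi\int_1^\infty\frac{\sin xy}{\sqrt{y^2-1}}\,dy\qquad(x>0).$$
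The partial integrals in (3.3) are uniformly bounded, by comparison with the sine integral.

**Proof of Theorem 3.2:** For (3.1), $du/ds=2\rho_k\tanh s/\cosh^2s$. The bound $|J_1(x)|\le x/2$ gives $\|K_k\|_\infty\le C\sigma^2$. Also
$$K_k(u)^2du=\frac{\sigma^2}{4\rho_k}\cdot\frac{2J_1(\sigma s)^2}{s}\cdot\frac{se^{-2s^2}\cosh^2s}{\tanh s}\,ds .$$
The middle factor is a probability density that concentrates at $0$ as $\sigma\to\infty$. The last factor is bounded and tends to $1$ at $0$. So A4 holds, with $\kappa_k^2\sim\sigma^2/(4\rho)=\log^2n_k/(\pi^2\rho)$.

For $|t-\phi|\le2\eta_k$, put $\Psi(s)=h(t-\rho_k\tanh^2s)e^{-s^2}$. The function $\tanh$ maps the strip $|\mathrm{Im}\,s|<\pi/4$ onto the unit disc. Hence $\Psi$ is even and analytic in the strip, with $|\Psi(s)|\le2Me^{-(\mathrm{Re}\,s)^2}$. Shifting the contour shows that $\hat\Psi(y)=\int\Psi(s)e^{-iys}ds$ satisfies $|\hat\Psi(y)|\le Ce^{-\pi|y|/4}$.

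Integrate by parts, insert (3.3), and use $\int_0^\infty\Psi'(s)\sin(ys)\,ds=-y\hat\Psi(y)/2$. This gives
$$\Delta(K_k,t)=\int_0^\infty J_0(\sigma s)\Psi'(s)\,ds=-\frac\sigma\pi\int_1^\infty\frac{y\,\hat\Psi(\sigma y)}{\sqrt{y^2-1}}\,dy .$$
Dominated convergence justifies the interchange, since $\Psi'$ is integrable. Thus
$$|\Delta(K_k,t)|\le C\sqrt\sigma\,e^{-\pi\sigma/4}=C\sqrt{\sigma/n_k}=o(v_k),$$
and Theorem 2.1(c) applies with $\mu=0$. The regret bound follows from Lemma 2.3(b), because $\sum_{i\le k}L_in_i^{-1}\log^2n_i\sim\frac13\log^3n_k$.

For (3.2), A4 follows in the same way from the probability density $\sin^2(\sigma s)/(\pi\sigma s^2)$, now with $\kappa_k^2\sim\sigma/(\pi\rho)$. Taking $\Psi(s)=h(t-\rho_k\tanh s)e^{-s^2}$, the bias is
$$-\frac1{2\pi}\int_{|y|>\sigma}\hat\Psi(y)\,dy=O(n_k^{-1/2})=o(v_k).$$
Theorem 2.1(c) gives (b). ∎

We now dispense with knowledge of the smoothness. Let $\Pi_N$ be the polynomial of degree $N$ such that $\int_0^1\Pi_Np=p(0)$ for every polynomial $p$ of degree at most $N$. Its Legendre expansion gives $\|\Pi_N\|_2=N+1$ and $\|\Pi_N\|_\infty\le(N+1)^2$ on $[0,1]$. For $m$ a power of two, define
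$$q_m(\sin^2y)=\prod_{i=1}^{\log_2m}\Big(\frac{\sin(2^{-i}my)}{2^{-i}m\sin y}\Big)^2,$$
$$K^{(m)}(bx)=b^{-1}\Pi_{3m}(x)(1-x)^mq_m(x)\,1[0\le x\le1].$$
Here $q_m$ is a polynomial of degree at most $m$, with $q_m(0)=1$ and $0\le q_m\le1$ on $[0,1]$. It is an instance of the fast decreasing polynomials studied by Ivanov and Totik (1990).

Write $n=n_k$. Let $\mathcal M$ be the set of powers of two in $[\log n,n^{1/4}]$, with least element $m_0$. Put
$$\tilde\nu=16[\tilde H_k(b)+C_2/C_1+1],\qquad\tilde s(m)=m\sqrt{\tilde\nu\log(2m/m_0)/n}.$$
Let $\hat m$ be the least $m\in\mathcal M$ such that
$$\Big|\sum_jw_j[Y_j(K^{(m)})-Y_j(K^{(m')})]\Big|\le14\,\tilde s(m')\quad\text{for all }m'\in\mathcal M\text{ with }m'>m .$$
Take $K_k=K^{(\hat m)}$ and $d_k=0$.

**Theorem 3.3:** For this procedure the following bounds hold uniformly over a regular class.

(a) If the class satisfies A5($\beta$) for some $\beta>1$, then $E(\phi_n-\phi)^2$ and $R_n/n$ are both $O((\log n/n)^{2\beta/(2\beta+1)})$.

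(b) If it satisfies A6($\rho$) for some $\rho$, then $E(\phi_n-\phi)^2=O(n^{-1}\log^2n)$ and $R_n=O(\log^3n)$.

**Lemma 3.1:** For large $m$,
$$\|K^{(m)}\|_2^2\le16m^2/b,\qquad\|K^{(m)}\|_\infty\le Cm^2,\qquad\|K^{(m)}\|_1\le C,$$
and $\int_{u>x}(K^{(m)})^2=o(m^2)$ for each $x>0$. For $t$ in a fixed neighborhood of $\phi$, $|\Delta(K^{(m)},t)|$ is at most $Cm^{-2\beta}$ under A5($\beta$) and at most $Ce^{-cm}$ under A6($\rho$).

**Proof:** The $i$-th factor of $q_m(x)$ is at most $\min(1,4^i/(m^2x))$. So for each fixed $p$, $q_m(x)\le C(1+m^2x)^{-p}$. By the Cauchy–Schwarz inequality,
$$(3.4)\qquad\int u^\lambda|K^{(m)}(u)|\,du\le Cm\,\|x^\lambda q_m\|_2\le Cm^{-2\lambda}\qquad\text{for each fixed }\lambda\ge0 .$$
The case $\lambda=0$ bounds the $L^1$ norm. The other norm bounds come from those of $\Pi_{3m}$, and the tail bound comes from the factor $(1-x)^m$.

If $p$ is a polynomial of degree at most $m$, then $\int K^{(m)}p=p(0)$. So if $p$ is a Taylor polynomial of $u\mapsto h(t-u)$ at $0$, and $h$ is taken to be zero on the negative axis,
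$$\Delta(K^{(m)},t)=\int_0^bK^{(m)}(u)[h(t-u)-p(u)]\,du .$$
Under A5($\beta$), take degree $\lceil\beta\rceil-1$. The bracket is at most $Cu^\beta$ in modulus on $[0,b]$, and (3.4) applies.

Under A6($\rho$), let $|t-\phi|\le\min(\delta,\rho/2)$ and take degree $d=\lfloor\epsilon m\rfloor$. By Cauchy's estimates, the bracket is at most $M2^{-d}$ in modulus for $u\le\rho/4$, and at most $C^{d+1}$ elsewhere. For $u>\rho/4$ we have $|K^{(m)}(u)|\le Cm^2e^{-m\rho/(4b)}$. A small fixed $\epsilon$ gives the result. ∎

**Proof of Theorem 3.3:** Write $Z(m)$ and $V(m)$ for $Z_k(K^{(m)})$ and $V_k(K^{(m)})$. Let $\nu=16[H(b)+C_2/C_1+\frac12]$, and define $s(m)$ as $\tilde s(m)$ with $\nu$ in place of $\tilde\nu$. For large $k$, on $\Omega_k$, we have $s(m)\le\tilde s(m)\le Cs(m)$.

Since $D(\phi)=0$,
$$\phi^2f(\phi)\le\phi^2h(\phi)\le b[H(b)+C_2/C_1].$$
Lemmas 2.2 and 3.1 therefore show that, for large $k$ and all $m\in\mathcal M$, the summands of $V(m)$ satisfy $\sum_jE[\xi_j^2\mid\mathcal F_{j-1}]\le\nu m^2/n$.

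Let $|\lambda|\le\sqrt n\log n/m$. Since $|\xi_j|\le Cm^2k^{-1}(1+\bar N_j(b))$ and $m\le n^{1/4}$, we have $|\lambda\xi_j|\le n^{-1/5}(1+\bar N_j(b))$ for large $k$. Now use the inequality $e^x\le1+x+x^2+2e^{|x|}1[|x|>1]$ and the bounded exponential moments of $\bar N_j(b)$. They give
$$E[e^{\lambda\xi_j}\mid\mathcal F_{j-1}]\le\exp\{\lambda^2E[\xi_j^2\mid\mathcal F_{j-1}]+1/k\}.$$
Thus $Ee^{\lambda V(m)}\le\exp(1+\lambda^2\nu m^2/n)$. Taking $\lambda=\pm\sqrt n/m$, and then $\lambda=\pm3ns(m)/(\nu m^2)$, we obtain
$$(3.5)\qquad\|V(m)\|_4\le Cs(m),\qquad P\{|V(m)|>6s(m)\}\le C(m_0/m)^9 .$$

By Lemma 3.1 there is a nonrandom $m^*\in\mathcal M$ such that, on $\Omega_k$, the bias term of (2.6) is at most $s(m)$ in modulus for all $m\ge m^*$. In case (a) we can take $m^*$ of order $(n/\log n)^{1/(4\beta+2)}$. In case (b) we can take it of order $\log n$.

Work on $\Omega_k$. The differences used to define $\hat m$ equal $Z(m)-Z(m')$. If $\hat m\le m^*$, then $|Z(\hat m)|\le Cs(m^*)+|V(m^*)|$. If $\hat m=2m$ with $m\ge m^*$, then $|V(m)|+|V(m')|>12s(m')$ for some $m'>m$. By (3.5) this has probability at most $C(m_0/m)^9$. The Cauchy–Schwarz inequality now yields
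$$E\{Z(\hat m)^21[\Omega_k]\}\le Cs(m^*)^2+C\sum_{m\in\mathcal M}s(2m)^2(m_0/m)^{9/2}\le Cs(m^*)^2 .$$
Apply Lemma 2.3, with $v_k=(\log n/n)^{\beta/(2\beta+1)}$ in case (a) and $v_k=\log n/\sqrt n$ in case (b). ∎

## 4. LOWER BOUNDS FOR ERROR AND COST

The bounds hold in arbitrarily small neighborhoods of any distribution $F_0$ of the following kind. Quantities belonging to $F_0$ carry the subscript $0$.

**A7:** $F_0$ satisfies A1–A3 and A6($\rho_0$) with $\rho_0<\phi_0$. Its density is continuous and positive on $(0,b]$, and $F_0(b)<1$.

It is convenient to perturb the renewal density directly. Let $x_0=\phi_0-\rho_0$, and let $g$ be a function on $[0,b]$ that vanishes on $[0,x_0]$. Put $h_g=h_0+g$, and let $f_g$ solve $h_g=f_g+f_g*h_g$ on $[0,b]$. Let $F_g$ have density $f_g$ there, with its failure rate held constant from $b$ onward. For $\beta>1$, $0<\rho<\rho_0$ and a small fixed $\varepsilon>0$, define
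$$\mathcal U_\beta=\{F_g:\|g\|_{(\beta)}\le\varepsilon\},$$
$$\mathcal V_\rho=\{F_g\in\mathcal U_2: g\text{ extends analytically to }|z-\phi_g|<\rho\text{ with modulus at most }\varepsilon\}.$$
Lemma 4.1 shows that these classes are well defined and that Section 3 applies to them uniformly. Below, procedures and estimators $\hat\phi_n$ may depend on $n$ and on the class.

**Theorem 4.1:** Assume A7, let $\varepsilon$ be small, and put $\alpha=\beta/(2\beta+1)$.

(a) For large $n$, every procedure and estimator satisfy
$$\sup_{\mathcal U_\beta}E(\hat\phi_n-\phi)^2\ge cn^{-2\alpha},\qquad\sup_{\mathcal U_\beta}R_n/n\ge cn^{-2\alpha}.$$

(b) If either of the risks $E(\hat\phi_n-\phi)^2$ and $R_n/n$ is $O(n^{-2\alpha-\zeta})$ at $F_0$ for some $\zeta>0$, then its supremum over $\mathcal U_\beta$ is at least $c(\log n/n)^{2\alpha}$ for large $n$.

By (b), any procedure that satisfies Theorem 3.3(b) must pay the logarithm in Theorem 3.3(a).

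**Theorem 4.2:** Assume A7, and let $\varepsilon$ be small.

(a) With the infimum taken over all procedures,
$$\lim_{n\to\infty}\ \inf\ \sup_{F\in\mathcal V_\rho}\frac{R_n(F)}{\Lambda(F)\log^3n}=1 .$$

(b) If $\sup_{\mathcal V_\rho}R_n=O(n^\zeta)$ for every $\zeta>0$, then every estimator satisfies
$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal V_\rho}\frac{n\,E(\hat\phi_n-\phi)^2}{\tau^2(F)\log^2n}\ge1 .$$

**Lemma 4.1:** Assume A7, and let $\varepsilon$ be small. Each $F_g\in\mathcal U_\beta$ is a distribution with renewal density $h_g$ on $[0,b]$. Both $\min_{[x_0,b]}f_g$ and $1-F_g(b)$ are bounded away from zero, and $|\phi_g-\phi_0|\le C\|g\|_\infty$. The classes $\mathcal U_\beta$ and $\mathcal V_\rho$ are regular, and satisfy A5($\beta$) and A6($\rho$) respectively.

**Proof:** Let $\mathbf 1$ be the unit for convolution on $[0,b]$. The defining equation says that $\mathbf 1-f_g=(\mathbf 1+h_g)^{-1}$. The Neumann series converges and bounds $f_g$ uniformly. The resolvent identity gives
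$$(4.1)\qquad f_g-f_0=(\mathbf 1-f_g)*(\mathbf 1-f_0)*g .$$
Hence $f_g-f_0$ vanishes on $[0,x_0]$ and has $C^1$ norm $O(\varepsilon)$. Together with A7, this proves the claims about $f_g$ and $F_g(b)$.

Next, $|B_g-B_0|\le C_1\|g\|_\infty$. On a neighborhood of $\phi_0$ we have $B_0''\ge c$, $B_g''-B_0''=O(\varepsilon)$ and $|B_g'-B_0'|\le C\|g\|_\infty$. Outside that neighborhood, $B_0-B_0(\phi_0)$ is bounded away from zero. So $B_g$ has a unique minimizer, which lies within $C\|g\|_\infty$ of $\phi_0$, and $\ell_g$ has a uniform quadratic lower bound. The remaining conditions follow from the bounds on $g$ and on $f_g-f_0$, and from $\rho<\rho_0$. ∎

The same $C^1$ bounds show that the shape assumptions of Crowell and Sen would not help. If $F_0$ has a failure rate with a continuous positive derivative on $(0,b]$, then for small $\varepsilon$ every $F_g$ has a nondecreasing failure rate. If $(t-\phi_0)D_0(t)>0$ on $[a,b]\setminus\{\phi_0\}$, then every $B_g$ is unimodal. The density $te^{-t}$, with $C_2/C_1<1/4$ and $a<\phi_0<b$, meets all these conditions.

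**Proof of Theorem 4.1:** Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. For small $w$, put $g(x)=c\,w^\beta\psi((x-\phi_0)/w)$, with $c$ so small that $F_g\in\mathcal U_\beta$. Then
$$D_g(\phi_0)=\phi_0g(\phi_0)-\int_0^{\phi_0}g\ge cw^\beta .$$
Since $D_g'$ is bounded near $\phi_0$, it follows that $|\phi_g-\phi_0|\ge cw^\beta$.

By (4.1) and A7, the chi-square divergence between the laws of a lifetime truncated at $b$ under $F_g$ and $F_0$ is at most $C\|g\|_2^2\le Cw^{2\beta+1}$. A cycle of length $b$ is determined by such truncated lifetimes up to a stopping time with mean $1+H_g(b)$. Any procedure can be simulated from $n$ such cycles. By Wald's identity, the Kullback–Leibler divergence between the laws $P_g$ and $P_0$ of the data therefore satisfies $\mathrm{KL}\le Cnw^{2\beta+1}$.

For estimation, let $A$ be the event that $\hat\phi_n$ is nearer to $\phi_g$ than to $\phi_0$. For regret, let $A$ be the event that at least half of $T_1,\dots,T_n$ are. In either case the risk is at least $cw^{2\beta}P_0(A)$ at $F_0$, and at least $cw^{2\beta}P_g(A^c)$ at $F_g$.

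For (a), take $w=n^{-1/(2\beta+1)}$ and use $P_0(A)+P_g(A^c)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Chapter 2).

For (b), take $w=(\lambda\log n/n)^{1/(2\beta+1)}$. The hypothesis gives $P_0(A)\le n^{-\zeta}$ for large $n$. Data processing gives $\mathrm{KL}\ge P_g(A)\log(1/P_0(A))-\log2$. Hence $P_g(A)\le1/2$ if $\lambda$ is a small constant, and (b) follows. ∎

The last proof uses the following inequality, in the form given by Gill and Levit (1995).

**Theorem (van Trees)** Let the data have a density that is absolutely continuous in a real parameter $\vartheta$, with a score of mean zero and Fisher information $\mathcal I(\vartheta)$. Let $\vartheta$ have an absolutely continuous prior density $p$ on a compact interval, vanishing at the endpoints. For any absolutely continuous $\psi$ and any statistic $\hat\psi$,
$$E[\hat\psi-\psi(\vartheta)]^2\ge\frac{[E\psi'(\vartheta)]^2}{E\,\mathcal I(\vartheta)+\int(p')^2/p}.$$

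**Proof of Theorem 4.2:** On $\mathcal V_\rho$, both $\Lambda$ and $\tau^2$ are bounded away from zero and infinity. Theorem 3.2(a) thus gives the upper bound in (a).

For the lower bounds, fix $\rho_1\in(\rho,\rho_0)$ and an integer $Q\ge5$, and let $\zeta=1/Q$. We may assume that $\sup_{\mathcal V_\rho}R_n\le n^\zeta$. For large $n$ this follows from the hypothesis in (b), and in (a) there is otherwise nothing to prove.

(i) *The prior.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $|x-\phi_0|\le(\rho+\rho_1)/2$ and with compact support in $|x-\phi_0|<\rho_1$. For $q=4,\dots,Q$, put $\sigma_q=(2/\pi)(q-3)\zeta\log n$ and
$$g_q(x)=\chi(x)\frac{2J_1(\sigma_qs)}{\sigma_qs},\qquad\text{where }\phi_0-x=\rho_1\tanh^2s,\quad|\mathrm{Im}\,s|<\pi/4 .$$
The Bessel factor is even in $s$. It is therefore analytic in the disc $|x-\phi_0|<\rho_1$, where it is bounded by $e^{\pi\sigma_q/4}=n^{(q-3)\zeta/2}$.

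Let $\vartheta_4,\dots,\vartheta_Q$ be independent, with $n^{(q-1)\zeta/2}\vartheta_q$ having density $\cos^2(\pi y/2)$ on $[-1,1]$. The prior information of $\vartheta_q$ is $\pi^2n^{(q-1)\zeta}$. Take $g=\sum_q\vartheta_qg_q$. By Cauchy's estimates $\|g\|_{(2)}=O(n^{-\zeta})$, and the analytic extension of $g$ obeys the same bound. Hence $\phi_g-\phi_0=O(n^{-\zeta})$, and $F_g\in\mathcal V_\rho$ for large $n$. Moreover $f_g\to f_0$, $\tau^2(F_g)\to\tau^2(F_0)$ and $\Lambda(F_g)\to\Lambda(F_0)$. These limits, and those below, are uniform in $\vartheta$.

(ii) *The information in one cycle.* Fix $q$, write $\sigma=\sigma_q$ and $x_1=\phi_0+\sigma^{-3}$, and let a dot denote $\partial/\partial\vartheta_q$. For $x\le\phi_0$ the variable $s$ is real and $|dx|\le2\rho_1s\,ds$. Thus
$$\int_0^{\phi_0}g_q^2\le\frac{4\rho_1}{\sigma^2}\int_0^\infty\frac{2J_1(\sigma s)^2}{s}\,ds=\frac{4\rho_1}{\sigma^2},$$
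and the part of this integral outside any fixed neighborhood of $\phi_0$ is $o(\sigma^{-2})$. For $|x-\phi_0|\le\sigma^{-3}$ we have $\sigma s\to0$, so $g_q(x)\to1$. It follows that
$$(4.2)\qquad\int_0^{x_1}g_q^2\le\frac{4\rho_1+o(1)}{\sigma^2},\qquad\int_0^{x_1}|g_q|=o(\sigma^{-1}).$$

Let $\lambda=f_g/(1-F_g)$ be the failure rate. Let $N$ count the failures in a cycle, and let $A_t$ be the age of the part in service just before time $t$. The score of a cycle of length $T$ is the martingale integral
$$\int_0^T(\dot\lambda/\lambda)(A_t)\,[dN(t)-\lambda(A_t)\,dt].$$
The expected number of failures at an age in $dx$ is $[1+H_g(T-x)]f_g(x)\,dx$. The variance of the score is therefore
$$\iota(T)=\int_0^T\Big(\frac{\dot f_g}{f_g}+\frac{\dot F_g}{1-F_g}\Big)^2(x)\,[1+H_g(T-x)]f_g(x)\,dx .$$
By (4.1), $\dot f_g=(\mathbf 1-f_g)*(\mathbf 1-f_g)*g_q$. So $|\dot f_g-g_q|(x)$ and $|\dot F_g(x)|$ are at most $C\int_0^x|g_q|$, and the integrand vanishes for $x\le x_0$. Now use (4.2), the concentration of $g_q^2$ at $\phi_0$, and $H_g(y)\le Cy$. We obtain
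$$(4.3)\qquad\iota(T)\le\frac{4\rho_1+o(1)}{f_0(\phi_0)\sigma^2}\quad(T\le x_1),\qquad\iota(T)\le Cn^{(q-3)\zeta}\quad(T\le b).$$

(iii) *Long cycles are too costly to matter.* If $T>x_1$, then $T-\phi_g\ge\sigma^{-3}/2$, so $\ell_g(T)\ge c\log^{-6}n$. The expected number of such cycles among the first $n$ is thus at most $Cn^\zeta\log^6n$.

The likelihood of the first $i$ cycles is continuously differentiable in $\vartheta_q$. Its score is the sum of the cycle scores, which are martingale differences. Its information is therefore $\sum_{l\le i}E\,\iota(T_l)$. For $n^{q\zeta}\le i\le n$, (4.3) shows that this information, together with that of the prior, is at most
$$i\,\frac{4\rho_1+o(1)}{f_0(\phi_0)\sigma^2}+Cn^{(q-2)\zeta}\log^6n+\pi^2n^{(q-1)\zeta}=i\,\frac{4\rho_1+o(1)}{f_0(\phi_0)\sigma^2}.$$

Differentiating $D_g(\phi_g)=0$, and noting that $|\phi_g-\phi_0|\le\sigma^{-3}$, gives
$$\dot\phi_g=-\frac{\phi_gg_q(\phi_g)-\int_0^{\phi_g}g_q}{\phi_gh_g'(\phi_g)}=-\frac{1+o(1)}{h_0'(\phi_0)}.$$
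Apply the van Trees inequality to $\vartheta_q$ with the other coordinates fixed, and then average over them. For $n^{q\zeta}\le i\le n$, every statistic $\hat\psi$ of the first $i$ cycles satisfies
$$(4.4)\qquad E(\hat\psi-\phi_g)^2\ge[1-o(1)]\,\frac{\rho}{\rho_1}\,\tau^2(F_0)\,\frac{[(q-3)\zeta\log n]^2}{i}.$$
Here $E$ includes the prior, and the $o(1)$ is uniform in $i$ and in the procedure. Take $q=Q$ and $i=n$. Letting $n\to\infty$, and then $Q\to\infty$ and $\rho_1\downarrow\rho$, proves (b).

(iv) *Summing over time scales.* Fix $\gamma\in(0,1)$. For large $n$, on some fixed neighborhood of $\phi_0$, we have $\ell_g(t)\ge\frac12(1-\gamma)C_1h_0'(\phi_0)(t-\phi_g)^2$. Off that neighborhood $\ell_g$ is bounded away from zero. Let $t^\circ$ be the projection of $t$ on a sufficiently small fixed interval centered at $\phi_0$. Then
$$\ell_g(t)\ge\tfrac12(1-\gamma)C_1h_0'(\phi_0)(t^\circ-\phi_g)^2\qquad\text{for all }t\in[a,b].$$

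Apply (4.4) to $\hat\psi=T_i^\circ$ for $n^{q\zeta}<i\le n^{(q+1)\zeta}$ and $q=4,\dots,Q-1$. The prior is the same for every $q$, so these bounds may be added. Over each range, $\sum1/i\sim\zeta\log n$. Since $\frac12C_1h_0'(\phi_0)\tau^2(F_0)=3\Lambda(F_0)$, the prior mean of $R_n$ is at least
$$[1-o(1)](1-\gamma)\frac\rho{\rho_1}\,\Lambda(F_0)\log^3n\cdot\frac3{Q^3}\sum_{q=4}^{Q-1}(q-3)^2 .$$
The last factor tends to $1$ as $Q\to\infty$. Letting $n\to\infty$, and then $Q\to\infty$, $\gamma\downarrow0$ and $\rho_1\downarrow\rho$, proves (a). ∎
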